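# A SHORT EXISTENCE PROOF FOR THE OPTIMAL CONTROL FORMULATION OF A DAM PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theorem of Haslinger, Hoffmann and Mäkinen on the existence of an optimal wet region is derived from one estimate and one weak limit. The class of domains need only be compact and contain a member satisfying the state constraint. Their theorems on stationary points and on finite element convergence also receive short proofs, for Lipschitz domains and under the smoothness and approximation hypotheses used in the original arguments.

## 1. Introduction

Consider a porous dam of permeability $k$ between two reservoirs with levels $y_1$, $y_2$. The wet region $\Omega(\varphi)$, bounded by an unknown curve $\Gamma(\varphi)$, and the piezometric head $u$ satisfy

$$
\begin{cases}
\nabla\cdot(k\nabla u)=0 & \text{in } \Omega(\varphi),\\
u=y_i & \text{on } \Gamma_i,\ i=1,2,\\
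u=y & \text{on } \Gamma(\varphi)\cup\Gamma_\sigma(\varphi),\\
k\,\partial u/\partial\nu=0 & \text{on } \Gamma(\varphi)\cup\Gamma_0,\\
k\,\partial u/\partial\nu\le 0 & \text{on } \Gamma_\sigma(\varphi).
\end{cases}\tag{1.1}
$$

Here $\Gamma_0$ is the base, $\Gamma_1$, $\Gamma_2$ are the submerged walls and $\Gamma_\sigma(\varphi)$ is the seepage face.

Begis and Glowinski [2] treated the rectangular dam by shape optimization, and Hlaváček [8] used dual finite elements for domain optimization. For general dams, Haslinger, Hoffmann and Mäkinen [7] minimize a dual norm of the flux through $\Gamma(\varphi)$ and keep the last line of (1.1) as a state constraint. Their existence theorem [7, Theorem 2.1] is our main subject. The only earlier proof known to us is theirs. It establishes in turn the stability of the dual state problem, of an auxiliary mixed problem, and of the constraint. For this it uses extensions of divergence free fields and uniformly bounded liftings of the Dirichlet data.

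Two observations shorten the argument. First, the pressure $u-y$, extended by zero, has boundary values on the dam which do not depend on $\varphi$. Secondly, the cost is half the squared distance from the flux to a subspace. Together they show that *the cost bounds the state*. Moreover, any element of a subspace gives an upper bound for the distance to it, so the limit of the auxiliary problems need not be identified. The dual state problem, the extensions and the uniform liftings all drop out. This also closes a gap, since such liftings need not exist (Remark 2.2).

Sections 3 and 4 treat the other two principal results, [7, Theorems 3.1 and 4.2], for Lipschitz domains. The first concerns smooth solutions in a homogeneous dam. The second concerns the problem without the state constraint and needs approximation hypotheses, which we list explicitly.

The tools are known. The extended pressure is the unknown in the weak formulations of Brezis, Kinderlehrer and Stampacchia [3] and Alt [1]. Lemma 2.3 is a classical planar fact, of the kind underlying Šverák's work [11]. Section 3 views the cost as a Kohn–Vogelius energy gap (compare [5]), differentiates it without differentiating the state (compare [9]), and takes the use of Hopf's lemma from [7]. Lemma 4.1 is the usual convergence of projections under convergence in the sense of Mosco [10].

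## 2. Setting of the problem

The dam $\hat\Omega\subset\mathbb R^2$ is a bounded, simply connected Lipschitz domain, and $k$ is measurable with $0<k_0\le k\le k_1$. All boundary arcs are taken closed. Let $A$, $B$ be the upper ends of $\Gamma_1$, $\Gamma_2$, at heights $y_1$, $y_2$.

A simple continuous curve $\varphi:[0,1]\to\overline{\hat\Omega}$, with image $\Gamma(\varphi)$, joins $A$ to a point of the downstream wall at or beyond $B$. The part of this wall between $B$ and $\varphi(1)$ is $\Gamma_\sigma(\varphi)$. The arcs $\Gamma_0,\Gamma_1,\Gamma(\varphi),\Gamma_\sigma(\varphi),\Gamma_2$ form a Jordan curve with interior $\Omega(\varphi)$.

**Definition 2.1.** We write $\Omega(\varphi_n)\to\Omega(\varphi)$ if $\varphi_n\to\varphi$ uniformly. The symbol $\mathcal O$ stands for a family of such domains which is compact for this convergence.

We first take each $\Omega(\varphi)$ to be Lipschitz, so that traces have their usual meaning. No uniformity in $\varphi$ is required. The restriction is removed at the end of this section.

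Let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\hat\Omega)$, let $I$ be the characteristic function of $\Omega(\varphi)$, and let $e=(0,1)$. Put

$$
S(\varphi)=\Gamma_1\cup\Gamma_2\cup\Gamma_\sigma(\varphi),\qquad
\Sigma(\varphi)=S(\varphi)\cup\Gamma(\varphi),\qquad
R(\varphi)=\Gamma_0\cup\Gamma_1\cup\Gamma_2\cup\Gamma(\varphi).
$$

For a closed set $T$ let $\mathcal D(T)=C_0^\infty(\mathbb R^2\setminus T)$. If $T$ is a finite union of boundary arcs of a Lipschitz domain, the closure of $\mathcal D(T)$ in $H^1$ of that domain consists of the functions with zero trace on $T$ [4]. Denote by $V(\varphi)$, $V_0(\varphi)$ the closures of $\mathcal D(\Sigma(\varphi))$, $\mathcal D(S(\varphi))$ in $H^1(\Omega(\varphi))$, and set

$$
\begin{aligned}
K(\varphi)&=\{\mu\in (L^2(\hat\Omega))^2 \mid \mu=I\mu,\ (\mu,\nabla v)=0\ \ \forall v\in\mathcal D(\Sigma(\varphi))\},\\
K^0(\varphi)&=\{\mu\in (L^2(\hat\Omega))^2 \mid \mu=I\mu,\ (\mu,\nabla v)=0\ \ \forall v\in\mathcal D(S(\varphi))\}.
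\end{aligned}
$$

These are the spaces $K_{00}$, $K_{00}^0$ of [7], with fields extended by zero.

The *state problem* consists of the first three lines of (1.1) and the Neumann condition on $\Gamma_0$. Let $\hat\Sigma$ be the closure of $\partial\hat\Omega\setminus\Gamma_0$. Put $p_0=y_i-y$ on $\Gamma_i$, $i=1,2$, and $p_0=0$ on the rest of $\hat\Sigma$. A function $u\in H^1(\Omega(\varphi))$ has the Dirichlet data of (1.1) exactly when $u-y$, extended by zero, belongs to

$$
\mathcal P(\varphi)=\{p\in H^1(\hat\Omega)\mid p=Ip \text{ a.e.},\ p=p_0\text{ on }\hat\Sigma\}.
$$

As in [7], these data are supposed to be attained by some $H^1$ function. The weak state problem is then:

$$
\text{find } p(\varphi)\in\mathcal P(\varphi)\text{ such that }\ \lambda(\varphi):=k(\nabla p(\varphi)+Ie)\in K(\varphi).\tag{2.1}
$$

It has a unique solution by the Lax–Milgram lemma, and $\lambda(\varphi)=k\nabla u$ in $\Omega(\varphi)$. The *state constraint* $\lambda(\varphi)\cdot\nu\le0$ on $\Gamma_\sigma(\varphi)$ means

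$$
(\lambda(\varphi),\nabla v)\le0\qquad\forall v\in\mathcal D(R(\varphi)),\ v\ge0.\tag{2.2}
$$

**Remark 2.1.** In [7] the test functions are all $v\in H^1(\Omega(\varphi))$ which vanish on $R(\varphi)$ and are nonnegative on $\Gamma_\sigma(\varphi)$. This is the same condition. Indeed, $v^-\in V(\varphi)$, while $v^+$ is a limit of mollified positive parts of functions in $\mathcal D(R(\varphi))$. If $\Gamma_\sigma(\varphi)$ is a point, (2.2) holds automatically.

The auxiliary problem of [7] asks for $\chi(\varphi)\in\lambda(\varphi)+K^0(\varphi)$ orthogonal to $K^0(\varphi)$. The cost is therefore

$$
F(\Omega(\varphi))=\tfrac12\|\chi(\varphi)\|^2=\tfrac12\min_{\eta\in K^0(\varphi)}\|\lambda(\varphi)-\eta\|^2,\tag{2.3}
$$

and the optimal control problem is

$$
\text{minimize } F(\Omega(\varphi))\text{ over all }\Omega(\varphi)\in\mathcal O\text{ satisfying (2.2).}\tag{P}
$$

Our main statement follows. Its hypothesis is plainly necessary and is tacit in [7].

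**Theorem 2.1.** *If some member of $\mathcal O$ satisfies (2.2), then* (P) *has a solution.*

We need two short lemmas.

**Lemma 2.1.** *Let $\Omega(\varphi_n)\to\Omega(\varphi)$. Weak limits of sequences taken from $\mathcal P(\varphi_n)$, $K(\varphi_n)$, $K^0(\varphi_n)$ belong to $\mathcal P(\varphi)$, $K(\varphi)$, $K^0(\varphi)$, respectively.*

*Proof:* Winding numbers are stable under uniform convergence. Hence the characteristic functions $I_n$ tend to $I$ in $\hat\Omega\setminus\Gamma(\varphi)$, thus almost everywhere, and the relation $f_n=I_nf_n$ passes to weak limits. So does the trace condition on $\hat\Sigma$, which does not depend on $n$. Finally, for $T=S,\Sigma,R$,

$$
v\in\mathcal D(T(\varphi))\ \Longrightarrow\ v\in\mathcal D(T(\varphi_n))\quad\text{for all large }n,\tag{2.4}
$$

so the orthogonality relations pass to the limit. ∎

**Lemma 2.2.** *Let $p\in\mathcal P(\varphi)$, $\eta\in K^0(\varphi)$ and $\lambda\in(L^2(\hat\Omega))^2$ satisfy $(k^{-1}\lambda,\eta)=(\nabla p+e,\eta)$. Then*

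$$
\|\lambda\|\le c\,(1+\|\lambda-\eta\|),
$$

*where $c$ does not depend on $\varphi$, $p$, $\eta$ or $\lambda$.*

*Proof:* Fix, once for all $\varphi$, a function $g\in H^1(\hat\Omega)$ equal to $p_0$ on $\hat\Sigma$. The pressure of any one domain will do. Since $p-g$ vanishes on $\hat\Sigma\supset S(\varphi)$, we have $(\nabla p,\eta)=(\nabla g,\eta)$. Thus

$$
(k^{-1}\eta,\eta)=\big(\nabla g+e-k^{-1}(\lambda-\eta),\,\eta\big).
$$

Hence $\|\eta\|\le k_1(\|\nabla g+e\|+k_0^{-1}\|\lambda-\eta\|)$, and the triangle inequality gives the claim. ∎

*Proof of Theorem 2.1:* By compactness there is a minimizing sequence with $\Omega(\varphi_n)\to\Omega(\varphi)\in\mathcal O$. Let $p_n$, $\lambda_n$ be given by (2.1), and let $\eta_n$ attain the minimum in (2.3).

The norms $\|\lambda_n-\eta_n\|$ are bounded. By Lemma 2.2, so are those of $\lambda_n$, $\eta_n$ and $\nabla p_n=k^{-1}\lambda_n-I_ne$. Friedrichs' inequality in $\hat\Omega$, applied to $p_n-g$, bounds $p_n$ in $H^1(\hat\Omega)$. Along a subsequence,

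$$
p_n\rightharpoonup p,\qquad \eta_n\rightharpoonup\eta,\qquad \lambda_n\rightharpoonup\lambda:=k(\nabla p+Ie).
$$

Lemma 2.1 gives $p\in\mathcal P(\varphi)$ and $\lambda\in K(\varphi)$, which says that $\lambda=\lambda(\varphi)$. The constraint (2.2) passes to the limit by (2.4). Lemma 2.1 also gives $\eta\in K^0(\varphi)$, so

$$
F(\Omega(\varphi))\le\tfrac12\|\lambda-\eta\|^2\le\liminf_{n\to\infty}\tfrac12\|\lambda_n-\eta_n\|^2=\lim_{n\to\infty}F(\Omega(\varphi_n)).
$$

Thus $\Omega(\varphi)$ solves (P). ∎

**Curves which are only continuous.** Boundary values on such curves are not discussed in [7], and they are the only new issue. We keep the definitions of all the spaces above, and let membership of $\mathcal P(\varphi)$ define the Dirichlet condition. The following fact replaces the trace theorem.

**Lemma 2.3.** *Let $\Omega$ be a Jordan domain and let $f\in H^1(\mathbb R^2)$ vanish a.e. outside $\overline\Omega$. Then $f=0$ a.e. on $\partial\Omega$ with respect to area, and $f\in H_0^1(\Omega)$.*

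*Proof:* The exterior of $\Omega$ is connected and unbounded, with boundary $\partial\Omega$. Every circle centred on $\partial\Omega$ therefore contains an arc of the exterior. Poincaré's inequality on almost every such circle gives $\int_Uf^2\le4\pi^2\rho^2\int_U|\nabla f|^2$ for each disc $U$ of radius $\rho$ centred on $\partial\Omega$.

Let $d=\operatorname{dist}(\cdot,\partial\Omega)$. Discs of radius $2r$, centred at a maximal $r$-separated subset of $\partial\Omega$, cover $\{d<r\}$ with bounded overlap. Hence $\int_{\{d<r\}}f^2\le cr^2$, which proves the first claim. The functions $f\min\{1,(2d/r-1)^+\}$ are then bounded in $H^1$, have compact support in $\Omega$, and tend to $f$ in $L^2$ as $r\to0$. This proves the second. ∎

We draw two consequences.

(a) *If $f\in H^1(\hat\Omega)$ vanishes on $\hat\Sigma$ and outside $\overline{\Omega(\varphi)}$, then $f=If$ and $f\in V(\varphi)$.* Choose $\zeta\in\mathcal D(\Gamma_0)$ equal to $1$ near $\Gamma(\varphi)\cap\operatorname{supp}f$. Lemma 2.3 applies to $\zeta f$. The remainder $(1-\zeta)f$ vanishes near $\Gamma(\varphi)$ and on $\hat\Sigma$, so it lies in $V(\varphi)$ by density in $\hat\Omega$. If $\Gamma(\varphi)$ ends on $\Gamma_0$, first approximate $f$ by functions vanishing near that point, using truncation and a logarithmic cut-off.

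(b) *If $\eta\in (L^2(\mathbb R^2))^2$ vanishes outside $\overline{\Omega(\varphi)}$ and is divergence free off $S(\varphi)$, then $\eta=I\eta$.* By the Schoenflies theorem, each point of $\Gamma(\varphi)\setminus S(\varphi)$ has a simply connected neighbourhood $U$, disjoint from $S(\varphi)$, with $U\setminus\overline{\Omega(\varphi)}$ connected. There $\eta=\operatorname{curl}\psi$, where $\psi\in H^1_{\rm loc}(U)$ vanishes outside $\overline{\Omega(\varphi)}$. Apply Lemma 2.3 to $\zeta\psi$ with $\zeta\in C_0^\infty(U)$. It shows that $\psi$, and hence $\nabla\psi$, vanishes a.e. on $\Gamma(\varphi)\cap U$.

By (a), two elements of $\mathcal P(\varphi)$ differ by an element of $V(\varphi)$, so (2.1) is still uniquely solvable. In the proof of Theorem 2.1, (a) applied to $p-p(\varphi)$ gives $p\in\mathcal P(\varphi)$, and (b) gives $\eta\in K^0(\varphi)$. The convergence $\lambda_n\rightharpoonup\lambda$ now holds on $\hat\Omega\setminus\Gamma(\varphi)$. This suffices, because $\lambda-\eta$ vanishes a.e. on $\Gamma(\varphi)$ and the test functions for (2.1) and (2.2) vanish near it. Theorem 2.1 thus holds without the Lipschitz assumption on $\Omega(\varphi)$.

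**Remark 2.2.** The uniform bound on liftings asserted in [7, (2.3)] does not follow from compactness. Let $\Gamma_1$ be vertical. Let $\varphi_n$ run straight from $A$ to $A+(n^{-4},-n^{-1})$ and then rejoin a fixed polygonal curve within distance $O(1/n)$ of $A$. At depth $t<1/n$, any $\Phi$ with the Dirichlet data of (1.1) changes by $t$ across a gap of width $tn^{-3}$. Hence

$$
\int_{\Omega(\varphi_n)}|\nabla\Phi|^2\ge\int_0^{1/n}n^3t\,dt=\frac n2.
$$

By Lemma 2.2, such a sequence cannot be minimizing.

## 3. Optimality conditions

Let $k\equiv1$, let $\Omega=\Omega(\varphi)$ be Lipschitz, and write $p=p(\varphi)$, $u=p+y$. Let $z\in V_0(\varphi)$ solve

$$
\int_\Omega\nabla z\cdot\nabla v=\int_\Omega\nabla u\cdot\nabla v\qquad\forall v\in V_0(\varphi),
$$

so that $\chi(\varphi)=\nabla z$. We spell out the geometric and smoothness conditions used in [7, Section 3].

- We have $\nu_2\le0$ on $\Gamma_0$ and $y\le y_i$ on $\Gamma_i$, $i=1,2$.
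- The curve $\Gamma(\varphi)$ without its ends, denoted by $\Gamma$, lies in $\hat\Omega$ and is of class $C^2$.
- The functions $u,z$ belong to $C(\overline\Omega)\cap C^1(\Omega\cup\Gamma)$ and take their Dirichlet values pointwise.

**Definition 3.1.** The domain $\Omega$ is *stationary* if $\dot F:=\frac{d}{dt}F(\mathcal F_t(\Omega))|_{t=0}$ vanishes for every $\mathcal F_t=\mathrm{id}+t\mathcal V$ with $\mathcal V\in (C_0^\infty(\hat\Omega))^2$.

Put $w=u-z$. Subscripts $\nu$ and $s$ denote normal and tangential derivatives.

**Lemma 3.1.** *Under the conditions above,*

$$
\dot F=\frac12\int_\Gamma(1-p_\nu^2-w_s^2)\,\mathcal V\cdot\nu\,ds.\tag{3.1}
$$

*Proof:* As $\nabla w$ is orthogonal to $\nabla V_0(\varphi)$,

$$
2F=\int_\Omega|\nabla p+e|^2-\int_\Omega|\nabla w|^2 .
$$

Each term is a minimum of $\int_\Omega L(\nabla v)$ with $L(\xi)=|\xi+a|^2$. The first is taken over $p+V(\varphi)$ with $a=e$, the second over $w+V_0(\varphi)$ with $a=0$. Composition with $\mathcal F_t$ preserves both sets of boundary data. The corresponding minimum $m(t)$ on $\mathcal F_t(\Omega)$ is therefore the minimum of

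$$
E_t(v)=\int_\Omega L\big((D\mathcal F_t)^{-\mathrm T}\nabla v\big)\det D\mathcal F_t
$$

over a fixed affine space. This functional is quadratic and uniformly coercive for small $t$, with coefficients smooth in $t$. So its minimizer $v^t$ is continuous in $t$. With $v=v^0$, the inequalities

$$
E_t(v^t)-E_0(v^t)\le m(t)-m(0)\le E_t(v)-E_0(v)
$$

give

$$
m'(0)=\int_\Omega\big(L\operatorname{div}\mathcal V-L'\cdot(D\mathcal V)^{\mathrm T}\nabla v\big)
=\int_\Gamma\big(L\,\mathcal V-(\mathcal V\cdot\nabla v)L'\big)\cdot\nu\,ds .
$$

Here $L$, $L'$ are evaluated at $\nabla v$. The second equality is the divergence theorem, since $\operatorname{div}L'=2\Delta v=0$.

For $v=p$ we have $\nabla p=p_\nu\nu$ on $\Gamma$, and the last integrand is $(1-p_\nu^2)\,\mathcal V\cdot\nu$. For $v=w$ we have $w_\nu=0$, and it is $w_s^2\,\mathcal V\cdot\nu$. ∎

**Theorem 3.1.** *Under the conditions of this section, let $\Omega$ be stationary and let $\nu_2\ge0$ on $\Gamma$. Then $\partial u/\partial\nu=0$ on $\Gamma$.*

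The graphs considered in [7, Theorem 3.1] have $\nu_2>0$. Here vertical tangents are allowed as well.

*Proof:* Testing (2.1) with $q=\min(p,0)\in V(\varphi)$ gives

$$
0=\|\nabla q\|^2+\int_{\Gamma_0}q\,\nu_2\,ds\ge\|\nabla q\|^2.
$$

So $p\ge0$ in $\Omega$ and $p_\nu\le0$ on $\Gamma$.

Suppose $z\not\equiv0$, and let $M=\max_{\Gamma(\varphi)}|z|$. Since $\nabla z$ is orthogonal to $\nabla V(\varphi)$, testing with $(\pm z-M)^+$ shows that $|z|\le M$ in $\Omega$. As $z$ vanishes at the ends of $\Gamma(\varphi)$, the value $M$ is attained at some $x^*\in\Gamma$.

On $\Gamma$ we have $z=y-w$, so $w_s=y_s$ at $x^*$. By (3.1) and stationarity, $p_\nu^2=1-y_s^2=\nu_2^2$ there. The signs force $p_\nu=-\nu_2$, whence

$$
z_\nu(x^*)=u_\nu(x^*)=p_\nu(x^*)+\nu_2(x^*)=0.
$$

This contradicts Hopf's lemma for the nonconstant harmonic function $z$. Hence $z\equiv0$, and $u_\nu=z_\nu=0$ on $\Gamma$. ∎

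## 4. Approximation of (P)

As in [7, Theorem 4.2], the dam is now polygonal and the constraint (2.2) is dropped. The members of $\mathcal O$ are taken to be Lipschitz.

Let $\Pi$ be the orthogonal projection onto $K(\varphi)$ for the scalar product $(k^{-1}\cdot,\cdot)$, and $Q$ the one onto $K^0(\varphi)$ for $(\cdot,\cdot)$. If $\Phi\in H^1(\hat\Omega)$ has the Dirichlet data of (1.1) on $\Sigma(\varphi)$, then $u-\Phi\in V(\varphi)$. Consequently

$$
\lambda(\varphi)=\Pi(k\nabla\Phi),\qquad\chi(\varphi)=\lambda(\varphi)-Q\lambda(\varphi).\tag{4.1}
$$

Take partitions of $[0,1]$ whose norms tend to zero with $h$. Let $\mathcal O_h$ consist of those $\Omega_h=\Omega(\varphi_h)\in\mathcal O$ for which $\varphi_h$ is piecewise linear on the corresponding partition. Choose finite dimensional spaces $K_h\subset K(\varphi_h)$ and put $K_h^0=K_h\cap K^0(\varphi_h)$. With the corresponding projections $\Pi_h$, $Q_h$, the discrete problems of [7] read

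$$
\lambda_h=\Pi_h(k\nabla\Phi_h),\qquad\chi_h=\lambda_h-Q_h\lambda_h,\qquad F_h(\Omega_h)=\tfrac12\|\chi_h\|^2.\tag{4.2}
$$

Here $\Phi_h$ is any lifting of the data on $\Sigma(\varphi_h)$. Its choice does not affect $\lambda_h$.

We make three assumptions. In H1 and H3, $\Omega_h\to\Omega(\varphi)$ is an arbitrary convergent sequence with $\Omega_h\in\mathcal O_h$ and $h\to0$.

- **H1.** Every element of $K(\varphi)$, respectively $K^0(\varphi)$, is a strong limit of elements of $K_h$, respectively $K_h^0$.
- **H2.** For each $\Omega(\varphi)\in\mathcal O$ and all small $h$, the piecewise linear interpolant of $\varphi$ defines a member of $\mathcal O_h$.
- **H3.** At least one of the following holds:
  - (i) there are $p_h\in\mathcal P(\varphi_h)$ bounded in $H^1(\hat\Omega)$;
  - (ii) $K_h$ contains the curls of all continuous piecewise linear functions vanishing on $\Gamma_0$, on uniformly regular triangulations of $\Omega_h$ with mesh size tending to zero.

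**Remark 4.1.** H1 is assumption A4 of [7]. H2 and H3(i) do not appear in the statement of [7, Theorem 4.2], but its proof uses both (see Lemma 4.3 there and the paragraph containing (4.7)). Compactness implies neither: consider a class with a single curved member, and Remark 2.2. We therefore state them as hypotheses. Alternative (ii) shows that the linear triangular elements of [7, Section 5] need no bound on liftings.

**Lemma 4.1.** *Let H1 hold and $\Omega_h\to\Omega(\varphi)$. If $f_h\to f$ weakly, respectively strongly, in $(L^2(\hat\Omega))^2$, then $\Pi_hf_h\to\Pi f$ and $Q_hf_h\to Qf$ in the same sense.*

*Proof:* The sequence $Q_hf_h$ is bounded, and any weak cluster point $\xi$ lies in $K^0(\varphi)$ by Lemma 2.1. By H1, the relation $f_h-Q_hf_h\perp K_h^0$ yields $f-\xi\perp K^0(\varphi)$. So $\xi=Qf$. If $f_h\to f$ strongly, then also $\|Q_hf_h\|^2=(f_h,Q_hf_h)\to\|Qf\|^2$. For $\Pi_h$, use the weighted scalar product. ∎

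**Lemma 4.2.** *Let $\varphi_h$ be the interpolants in H2. One Lipschitz function $\Phi$ has the Dirichlet data of (1.1) on $\Sigma(\varphi)$ and on $\Sigma(\varphi_h)$ for all small $h$.*

*Proof:* Let $Z$ be the union of $\Gamma_\sigma(\varphi)$, $\Gamma(\varphi)$ and all $\Gamma(\varphi_h)$ with $h\le h_0$. We claim that, for small $h_0$,

$$
|p_0(x)|\le c\operatorname{dist}(x,Z)\qquad\forall x\in\Gamma_1\cup\Gamma_2.
$$

Near $A$, the boundary of $\Omega(\varphi)$ is a Lipschitz graph over a coordinate $t$, with $t\le0$ on $\Gamma_1$ and $t\ge0$ on $\Gamma(\varphi)$. The half-plane $t\ge0$ also contains the chords of this part of $\Gamma(\varphi)$, hence all points of $Z$ near $A$. For $x\in\Gamma_1$ near $A$ we get

$$
|p_0(x)|\le|x-A|\le c|t(x)|\le c\operatorname{dist}(x,Z).
$$

The same argument applies at $B$. Away from $A$ and $B$, the distance is bounded below because $\varphi_h\to\varphi$ uniformly.

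The function equal to $p_0$ on $\Gamma_1\cup\Gamma_2$ and to $0$ on $Z$ is thus Lipschitz. Extend it to a Lipschitz function on $\mathbb R^2$ and add $y$. ∎

**Theorem 4.1.** *Assume H1–H3, and let $\Omega_h^*$ minimize $F_h$ on $\mathcal O_h$, with fields $\lambda_h^*$, $\chi_h^*$. Along a subsequence,*

$$
\Omega_h^*\to\Omega(\varphi^*),\qquad\lambda_h^*\rightharpoonup\lambda(\varphi^*),\qquad\chi_h^*\to\chi(\varphi^*)\quad\text{in }(L^2(\hat\Omega))^2,
$$

*and $\Omega(\varphi^*)$ minimizes $F$ on $\mathcal O$.*

*Proof:* Let $\Omega(\varphi)\in\mathcal O$ have interpolants $\varphi_h$. Insert the function of Lemma 4.2 into (4.1) and (4.2). Lemma 4.1 gives $F_h(\Omega(\varphi_h))\to F(\Omega(\varphi))$, so

$$
\limsup_{h\to0}F_h(\Omega_h^*)\le F(\Omega(\varphi))\qquad\forall\,\Omega(\varphi)\in\mathcal O.\tag{4.3}
$$

Pass to a subsequence with $\Omega_h^*\to\Omega(\varphi^*)$. We show that $\lambda_h^*\rightharpoonup\lambda(\varphi^*)$ along a further subsequence.

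In case (i), we may suppose $p_h\rightharpoonup p$, and $p\in\mathcal P(\varphi^*)$ by Lemma 2.1. Apply Lemma 4.1 to $k\nabla\Phi_h$ with $\Phi_h=p_h+y$.

In case (ii), (4.3) and Lemma 2.2 with $\eta=Q_h\lambda_h^*$ bound $\lambda_h^*$. So we may suppose $\lambda_h^*\rightharpoonup\lambda\in K(\varphi^*)$. For $\psi\in\mathcal D(\Gamma_0)$, let $\mu_h\in K_h$ be the curl of its piecewise linear interpolant. Green's formula gives

$$
(k^{-1}\lambda_h^*,\mu_h)=(e,\mu_h)+\int_{\Gamma_1\cup\Gamma_2}p_0\,\mu_h\cdot\nu\,ds.
$$

The error $\mu_h-\operatorname{curl}\psi$ tends to zero uniformly over the triangles. Hence the same identity holds for $\lambda$ and $\mu=I\operatorname{curl}\psi$, where $I$ refers to $\Omega(\varphi^*)$. It also holds for $\lambda(\varphi^*)$ and $\mu$. Every element of $K(\varphi^*)$ is the curl of an $H^1$ stream function [6, Theorem I.3.1], which can be taken to vanish on $\Gamma_0$. So these $\mu$ are dense in $K(\varphi^*)$, and $\lambda=\lambda(\varphi^*)$.

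In both cases Lemma 4.1 now gives $\chi_h^*\rightharpoonup\chi(\varphi^*)$, whence $F(\Omega(\varphi^*))\le\liminf F_h(\Omega_h^*)$. By (4.3), $\Omega(\varphi^*)$ is optimal. Taking $\varphi=\varphi^*$ in (4.3) gives $\|\chi_h^*\|\to\|\chi(\varphi^*)\|$, so $\chi_h^*$ converges strongly. ∎

## 5. Conclusions

Written in terms of the pressure, the state is bounded by the cost, and an optimal domain is obtained from one weak limit in fixed spaces. No regularity of the free boundaries beyond continuity is needed for this. For Lipschitz domains, and under the hypotheses of Sections 3 and 4, the optimality condition follows by differentiating two minimal energies, and finite element convergence follows from the convergence of two projections.
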